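\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\It}{\mathcal{I}_t}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Tracking the Forecast-Revision Scale Without Exogeneity:\\
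A Sharp Floor Across Window Widths and Its Failure at a Single Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foo and Chang showed that a lag-only convex smoother of width $w$ estimates the
squared forecast-revision scale $v_t$ with mean-squared error at least
$\kappa\vmin^2/w$, where $\kappa$ is the variance of the squared innovation.
Their proof needs a variance path independent of the innovations and weights that
are not learned from the data. We determine what remains without these
assumptions, for exact revisions, predictable paths in $[\vmin,\vmax]$, and
time-averaged error. Summed over widths, exactly one quarter of the floor
survives: on every path, the errors at widths $w<n$ total at least
$\{\frac14-o(1)\}\kappa\vmin^2\log n$. This holds for externally tuned smoothers
when the innovations have a finite fourth moment, and for \emph{every
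scale-equivariant estimator} when they are Gaussian. For sub-Gaussian innovations,
convex smoothers attain the constant $\frac14$ on a path that depends on $n$. At a
single width the floor fails. With Gaussian innovations, the least error over all
paths has order $w^{-2}$ for externally tuned smoothers and is $e^{-\Theta(w)}$
for equivariant estimators. The main tool is an entropy inequality, with sharp
leading constant, for the increments of an arbitrary sequence with finite variance
and entropy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How accurately can a finite window track a variance that reacts to the data in
that window? The question arises for the \emph{conditional forecast-revision
scale} $\It$ of Foo and Chang \citep{foochang}, whose square $v_t$ is the
conditional variance of the forecast revision $D_t$. Their Theorem~3.1 gives a
bias--variance identity for weighted averages of $D_{t-w}^2,\dots,D_{t-1}^2$. It
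implies an error floor of order $1/w$ on each variance path it covers.

Foo and Chang point out two restrictions. (1) The path must be exogenous, which
excludes feedback of GARCH type. (2) The weights must be tuned externally, which
excludes adaptive smoothers and models refitted on the window. Removing either
creates a real difficulty. If the target responds to past squared revisions, the
sampling noise of the smoother becomes part of the signal, and the bias and
variance terms can cancel. If the estimator may be nonlinear, second-moment
calculations no longer bound its error.

This paper makes three contributions. All concern exactly observed revisions and
time-averaged mean-squared error. First, we prove that on every bounded
predictable path, a quarter of the exogenous floor survives once errors are summed
over widths (Theorem~\ref{thm:quarter}). No stationarity, mixing or smoothness is
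assumed. With Gaussian innovations the bound covers every estimator that respects
a change of units. Second, for sub-Gaussian innovations, we construct paths on
which externally tuned convex smoothers attain this bound to leading order
(Theorem~\ref{thm:attain}). Third, we show that the summation cannot be dropped.
At one width and with Gaussian innovations, the best possible floor has order
$w^{-2}$ for externally tuned smoothers (Theorem~\ref{thm:square}) and is
exponentially small for learned weights (Theorem~\ref{thm:exp}).
Table~\ref{tab:floors} collects the results.

\begin{table}[ht]
\centering
\small
\caption{Least risk over estimators and over paths in $[\vmin,\vmax]$, for
Gaussian innovations. The exogenous column is Example~\ref{ex:exog}. The last
column is proved here.}
\label{tab:floors}
\begin{tabular}{llcc}
\toprule
Criterion & Estimators & Exogenous paths & Predictable paths\\
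\midrule
Sum over $w<n$ & convex or equivariant & $\sim2\vmin^2\log n$
  & $\sim\frac12\vmin^2\log n$\\
One width $w$ & convex, externally tuned & $2\vmin^2/w$ & $\asymp w^{-2}$\\
One width $w$ & equivariant & $2\vmin^2/(w+2)$ & $e^{-\Theta(w)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work and positioning}

Foster and Nelson \citep{fosternelson} derive optimal weights for rolling variance
estimators under continuous-record asymptotics. Two results concern exact
tracking. A variance path equal to its own exponentially weighted smoother
collapses to zero \citep{nelson}, whereas suitable slowly decaying weights on an
\emph{infinite} window reproduce a stationary long-memory path exactly
\citep{gss}. Neither gives an error bound for finite windows over all paths.

Summed errors are the subject of universal prediction. Rissanen \citep{rissanen}
showed that an unknown parameter costs $\frac12\log n$ in cumulative logarithmic
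loss, for almost every value, provided it can be estimated at rate $n^{-1/2}$; see
also \citep{bialek}. We borrow from this literature the device of randomising the
parameter, here the unit of measurement. On a general predictable path that
parameter need not be estimable at rate $n^{-1/2}$, and the guaranteed cost turns
out to be $\frac18\log n$.

The closest precedent for the constant $\frac14$ is in the theory of orthogonal
polynomials. Following Damanik and Killip \citep{damanikkillip}, Simon
\citep{simon} studied spectral measures whose partial autocorrelations satisfy
$\sum_{j\le n}j\alpha_j^2\le A\log n$, and found $A=\frac14$ to be the threshold
for a point mass; see also \citep{damanik}. Our Toeplitz calculation rests on the
same competition between $\sum j\alpha_j^2$ and $\sum|\alpha_j|$. We carry it to
nonstationary sequences through geodesic convexity \citep{ando,vishnoi}, and to
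non-Gaussian ones through Lieb's theorem \citep{lieb,carlen}. To our knowledge,
the resulting entropy inequality and the floors in the last column of
Table~\ref{tab:floors} are new.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:limits} states the lower
bound and its attainment, Section~\ref{sec:single} treats a single width, and
Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{The Revision Model with a Predictable Variance Path}
\label{sec:model}

We use the oracle revision model of \citep{foochang},
\[
  D_t=\sqrt{v_t}\,\xi_t,\qquad t\ge1 .
\]
The innovation $\xi_t$ is $\F_t$-measurable and independent of $\F_{t-1}$. The
innovations share one law, with mean zero, variance one and
$\kappa=\Var(\xi_t^2)\in(0,\infty)$. They are \emph{sub-Gaussian} if
$\E e^{c\xi_t^2}<\infty$ for some $c>0$. Gaussian innovations have $\kappa=2$.
Fix $0<\vmin<\vmax<\infty$.

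\begin{definition}[Predictable path]
A \emph{predictable path} is a sequence of $\F_{t-1}$-measurable variables
$v_t\in[\vmin,\vmax]$. It is \emph{exogenous} if it is independent of the whole
sequence $(\xi_t)$.
\end{definition}

\noindent Every such path is a squared forecast-revision scale. Indeed, if
$X_t=\phi X_{t-1}+D_t/\phi$ with $X_0=0$ and $\phi\ne0$, then
$\E[X_{t+1}\mid\F_t]-\E[X_{t+1}\mid\F_{t-1}]=D_t$, so $\It^2=v_t$.

\begin{definition}[Window estimators and their risk]
An \emph{estimator of width $w$} is a sequence
$\hat v_{t,w}=f_{t,w}(D_{t-w},\dots,D_{t-1})$, $t>w$, with each $f_{t,w}$ Borel.
It is \emph{equivariant} if $f_{t,w}(cx)=c^2f_{t,w}(x)$ for all $c>0$. It is a
\emph{convex smoother} if $\hat v_{t,w}=\sum_{j=1}^wa_{t,j}D_{t-j}^2$ for
deterministic $a_{t,j}\ge0$ with $\sum_ja_{t,j}=1$. Its risks are
\[
  R_T(\hat v_w)=\frac1T\sum_{t=w+1}^T\E(\hat v_{t,w}-v_t)^2,
  \qquad R(\hat v_w)=\limsup_{T\to\infty}R_T(\hat v_w).
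\]
\end{definition}

\noindent The convex smoothers are those of \citep[Definition~3.1]{foochang},
conditioned on their independent tuning field. Equivariance asks only that the
answer not depend on the unit in which $D_t$ is recorded. It allows learned
weights, use of the signs of the revisions, and GARCH or state-space models
refitted on the window, provided their starting values and constraints refer to no
fixed unit. Some such condition is needed, since a constant estimator is exact on
the matching constant path.

\begin{example}[The exogenous benchmark]
\label{ex:exog}
On an exogenous path a convex smoother has $R\ge\kappa\vmin^2/w$
\citep[Theorem~3.1]{foochang}. For Gaussian innovations the classical argument for
a normal variance covers all equivariant estimators. Given the path and the
direction of $(\xi_{t-w},\dots,\xi_{t-1})$, the estimate is a fixed multiple of a
$\chi^2_w$ variable, and $\min_b\E(b\chi_w^2-v)^2=2v^2/(w+2)$. Both bounds are
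attained when $v_t\equiv\vmin$. Summed over $w<n$, each is
$\kappa\vmin^2\log n+O(1)$.
\end{example}

Throughout, $Y_t=D_t^2$ and $\eta_t=Y_t-v_t$, so that $\E[\eta_t\mid\F_{t-1}]=0$
and $\E[\eta_t^2\mid\F_{t-1}]=\kappa v_t^2$. We write $\norm{\cdot}$ for the $L^2$
norm and $h$ for differential entropy. Unless stated otherwise, the constants
$c,C>0$ depend only on $\vmin$, $\vmax$ and the innovation law.

\section{Window Estimators and Their Limits}
\label{sec:limits}

\subsection{A Floor for Every Predictable Path}

\begin{theorem}[A quarter of the floor survives]
\label{thm:quarter}
Let $n\ge3$ and $T\ge n^2$. Take any predictable path, and one estimator
$\hat v_w$ of each width $w=1,\dots,n-1$.

\emph{(i)} If the estimators are convex smoothers, then
\[
  \sum_{w<n}R_T(\hat v_w)\ \ge\ \tfrac14\kappa\vmin^2\log n-C .
\]

\emph{(ii)} If the innovations are Gaussian and the estimators are equivariant,
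then
\[
  \sum_{w<n}R_T(\hat v_w)\ \ge\ \tfrac14\kappa\vmin^2\log n-C\log\log n .
\]

\noindent Both parts remain true when $v_t\le\vmax$ is weakened to
$\E v_t^2\le\vmax^2$ for all $t$.
\end{theorem}

\noindent The weaker hypothesis covers stationary GARCH revisions with a positive
intercept and a finite fourth moment. The sum has a direct meaning. An observer
who arrives at time $s$ with no earlier data uses windows of width $1,2,\dots,n-1$
in turn. Up to end effects, the sum is that observer's cumulative error, averaged
over $s$. Letting $T\to\infty$ and comparing with the harmonic series gives a
consequence for a single process.

\begin{corollary}[No fixed path beats the rate $1/w$]
\label{cor:fixed}
In either case of Theorem~\ref{thm:quarter}, every path and every sequence of
estimators satisfy $\limsup_{w\to\infty}wR(\hat v_w)\ge\kappa\vmin^2/4$.
\end{corollary}

Part (ii) follows from a statement about arbitrary estimators when the unit is
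slightly uncertain. Let $\ell(r)=r-1-\log r$, so that $\ell(v/\hat v)$ is the
QLIKE loss \citep{patton}.

\begin{proposition}[Arbitrary estimators, uncertain unit]
\label{prop:unit}
Take Gaussian innovations, $n\ge3$, $T\ge n^2$, and $\F_{t-1}$-measurable
$v_t\ge\vmin$ with $\E v_t^2\le\vmax^2$. Let $U$ be uniform on $[0,\varepsilon]$,
$0<\varepsilon\le1$, and independent of $\F_T$. Put $v_t'=e^Uv_t$ and
$D_t'=e^{U/2}D_t$. For any positive Borel functions $\tilde v_{t,w}$ of
$(D'_{t-w},\dots,D'_{t-1})$,
\[
  \sum_{w<n}\frac1T\sum_{t=w+1}^T\E\,\ell\bigl(v_t'/\tilde v_{t,w}\bigr)
  \ \ge\ \tfrac14\log n-2\log(1/\varepsilon)-C .
\]
\end{proposition}

\subsection{An Entropy Inequality for Increments}

On the logarithmic scale a change of unit is a shift, so an observer who does not
know the unit must work with increments. The next result bounds the resulting
loss. For $x\in\R^T$, with indices read modulo $T$, put
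\[
  \Delta_sx=(x_{s+1}-x_s,\ \dots,\ x_{s+n-1}-x_{s+n-2})\in\R^{n-1}.
\]

\begin{theorem}[Increment entropy inequality]
\label{thm:entropy}
Let $n\ge2$ and $T\ge n^2$. Every positive definite $T\times T$ matrix $\Sigma$
satisfies
\begin{equation}
  \Phi(\Sigma):=\frac1T\sum_{s=1}^T
  \bigl\{\log\Sigma_{ss}+\log\det(\Delta_s\Sigma\Delta_s^\top)\bigr\}
  -\frac nT\log\det\Sigma\ \ge\ \tfrac14\log n-1 .
  \label{eq:det}
\end{equation}
Every random vector $L\in\R^T$ with finite second moments and finite entropy
satisfies
\begin{equation}
  \frac1T\sum_{s=1}^T\bigl\{h(L_s)+h(\Delta_sL)\bigr\}-\frac nT\,h(L)
  \ \ge\ \tfrac18\log n-\tfrac12 .
  \label{eq:ent}
\end{equation}
\end{theorem}

\noindent Shearer's inequality bounds the left side of \eqref{eq:ent} below by
zero. The gain of order $\log n$ is what produces the floor. For stationary
sequences the statement is simpler.

\begin{corollary}[Stationary form]
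\label{cor:stat}
Let $(L_t)$ be stationary, with finite variance and finite entropy rate
$\bar h=\lim_Th(L_1,\dots,L_T)/T$. For all $n\ge2$,
\[
  h(L_1)+h(L_2-L_1,\dots,L_n-L_{n-1})-n\bar h\ \ge\ \tfrac18\log n-\tfrac12 .
\]
The coefficient $\frac18$ cannot be increased, even if the additive constant may
depend on the process.
\end{corollary}

\begin{remark}[Where the quarter comes from]
Consider Gaussian fractional noise with memory parameter $0\le d<\frac12$. In
units of $\frac12\log n$, learning the level costs $1-2d$, and missing the data
before the window costs $d^2$. Long memory lowers the first cost and raises the
second. The total is $(1-d)^2$, which is $1$ for independent data and tends to
$\frac14$ at the edge of stationarity. Theorem~\ref{thm:entropy} says that no
other form of dependence does better.
\end{remark}

\subsection{A Path That Attains the Floor}

\begin{theorem}[Sharpness of the constant]
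\label{thm:attain}
Let the innovations be sub-Gaussian. For every large $n$ there are a predictable
path, depending on $n$, and convex smoothers $\hat v_w$ with time-invariant
weights such that
\[
  \sum_{w<n}R(\hat v_w)\ \le\ \tfrac14\kappa\vmin^2\log n+C\log\log n .
\]
\end{theorem}

\noindent The path responds linearly to past values of $\eta_t$, with small
amplitude and memory parameter close to $\frac12$, and is clipped to the permitted
range. For Gaussian innovations, the least summed risk is therefore
$\frac12\vmin^2\log n+O(\log\log n)$ in both estimator classes.

\section{What Can Happen at a Single Width}
\label{sec:single}

\subsection{Externally Tuned Weights}

A path can follow a given smoother closely, but it must depart from the smoother
enough to stay bounded. This gives a floor of a different order.

\begin{theorem}[The exponent doubles]
\label{thm:square}
\emph{(i)} Every convex smoother of width $w$ has $R\ge c\,w^{-2}$ on every
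predictable path.

\emph{(ii)} For sub-Gaussian innovations and the uniform window
$\hat v_{t,w}=w^{-1}\sum_{j=1}^wD_{t-j}^2$,
\[
  \lim_{w\to\infty}\ w^2\inf_{(v_t)}R(\hat v_w)
  =\left(\frac{2\pi\kappa}{\vmin^{-1}-\vmax^{-1}}\right)^{2},
\]
where the infimum is over predictable paths.
\end{theorem}

\subsection{Learned Weights}

\begin{theorem}[An exponentially small floor]
\label{thm:exp}
Let the innovations be Gaussian and $w$ large. Every equivariant estimator of
width $w$ has $R\ge e^{-Cw}$ on every predictable path. Conversely, some
equivariant estimator of width $w$ has $R\le e^{-cw}$ on a predictable path that
depends on $w$. This estimator is a convex combination of
$D_{t-w}^2,\dots,D_{t-1}^2$ with data-dependent weights.
\end{theorem}

\noindent In the construction, the pattern of high and low variances encodes the
unit of measurement, and the estimator decodes it by comparing neighbouring
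revisions. The example is artificial. Its purpose is to show that learned weights
admit no polynomial floor valid at each width and on all predictable paths.

\subsection{Discussion}

\emph{The bounds hold path by path.} Like Theorem~3.1 of \citep{foochang}, they
constrain even the most favourable path. The error on a particular path can be far
larger, as in the fast-switching example of that paper. The bounds also allow a
matched model to be consistent. For Gaussian innovations, they limit how fast an
equivariant fit of that model can improve as its window grows.

\emph{What remains open.} The path in Theorem~\ref{thm:attain} depends on $n$. For
one fixed bounded path, the least value of
$\limsup_wwR(\hat v_w)/(\kappa\vmin^2)$ lies in $[\frac14,1]$, and we have not
determined it. We do not treat nonlinear estimators under non-Gaussian
innovations, or the error from estimating the revisions themselves.

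\section{Conclusion}
\label{sec:conclusion}

We asked how far the lag-only floor extends beyond exogenous paths and externally
tuned weights. For exact revisions with Gaussian innovations, feedback lowers the
floor at one width from order $w^{-1}$ to order $w^{-2}$, and to $e^{-\Theta(w)}$
if the weights are learned as well. No path enjoys these gains at every width. In
sum over widths, every equivariant procedure pays, to leading order, at least a
quarter of the exogenous floor, and that fraction is best possible.

\appendix

\section{Proofs of the Lower Bounds Across Widths}
\label{app:lower}

We use three standard identities. Let $\Sigma_k$ be the leading $k\times k$ block
of a positive definite Toeplitz matrix with unit diagonal. Let $\alpha_j$ be its
partial autocorrelations and $\rho_j=-\log(1-\alpha_j^2)$. By the Durbin--Levinson
recursion, the prediction-error filter of order $k$ has error variance
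$\prod_{j\le k}(1-\alpha_j^2)$ and coefficient sum $\prod_{j\le k}(1-\alpha_j)$.
Hence
\begin{equation}
  \log\det\Sigma_k=-\sum_{j<k}(k-j)\rho_j,\qquad
  \one^\top\Sigma_n^{-1}\one=\sum_{k=0}^{n-1}\prod_{j=1}^k\frac{1-\alpha_j}{1+\alpha_j}.
  \label{eq:DL}
\end{equation}
Next, if $\Gamma$ is any positive definite $n\times n$ matrix and $\Delta$ is the
$(n-1)\times n$ difference matrix, then
\begin{equation}
  \det(\Delta\Gamma\Delta^\top)=\det\Gamma\cdot\one^\top\Gamma^{-1}\one .
  \label{eq:diff}
\end{equation}
This is Cramer's rule, since $x\mapsto(x_1,\Delta x)$ has determinant one and its
inverse has first column $\one$. Finally, for a stationary Gaussian sequence $G$
with covariance blocks $\Gamma_n$ and innovation variance $\tau^2>0$, the mutual
information between past and future satisfies (cf.\ \citep{lixie})
\begin{equation}
  2I(G_{\le0};G_1,\dots,G_n)=\log\frac{\det\Gamma_n}{\tau^{2n}}
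  =\sum_{j\ge1}\min(j,n)\rho_j .
  \label{eq:mi}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:entropy} and Corollary~\ref{cor:stat}}

\emph{Step 1 (reduction to circulant matrices).} With the affine-invariant metric,
the positive definite matrices form a complete CAT(0) space
\citep[Chapter~II.10]{bridson}. Along its geodesics, $\log\det\Sigma$ is affine
and $\log\det(B\Sigma B^\top)$ is convex for every surjective $B$
(\citep{ando}; see \citep[Proposition~2.4, Corollary~2.8]{vishnoi}). Thus
$\{\Sigma':\Phi(\Sigma')\le\Phi(\Sigma)\}$ is closed and geodesically convex, and
is itself a complete CAT(0) space. Conjugation by cyclic shifts acts on this set
by isometries. A finite group of isometries of a complete CAT(0) space has a fixed
point \citep[Corollary~II.2.8]{bridson}. So it suffices to prove \eqref{eq:det}
for circulant $\Sigma$. Since $\Phi$ is unchanged by scaling, we take the diagonal
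to be one.

\emph{Step 2 (the circulant case).} A circulant matrix is Toeplitz, and all $T$
terms of the sum in \eqref{eq:det} are equal. Put $K=\one^\top\Sigma_n^{-1}\one$
and $\theta=1-n/T\ge1-1/n$. By \eqref{eq:DL} and \eqref{eq:diff},
\[
  \Phi(\Sigma)=\log K+\theta\sum_{j<n}j\rho_j+n\sum_{j=n}^{T-1}(1-j/T)\rho_j
  \ \ge\ \log K+\theta\sum_{j<n}j\rho_j .
\]
Write $\alpha_j=\tanh x_j$. Then $\rho_j=2\log\cosh x_j$ and
$(1-\alpha_j)/(1+\alpha_j)=e^{-2x_j}$. By \eqref{eq:DL}, both $K\ge1$ and
$K\ge n\exp(-2\sum_{j<n}|x_j|)$. The geometric mean of these bounds gives
\[
  \Phi(\Sigma)\ \ge\ \tfrac12\log n-\sum_{j<n}\bigl(|x_j|-2\theta j\log\cosh x_j\bigr).
\]
For $0<y\le1$,
\[
  \sup_x\,(y|x|-\log\cosh x)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}
  \le\frac{y^2}2+\frac{y^4}5 .
\]
With $y=1/(2\theta j)\le1$, the $j$th summand is therefore at most
$1/(4\theta j)+1/(40\theta^3j^3)$. Since $1/\theta\le1+1/(n-1)\le2$, the sum is at
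most $\frac14(\log n+1)+\frac14+\frac14$. This proves \eqref{eq:det}.

\emph{Step 3 (non-Gaussian vectors).} We use the entropy form of Lieb's theorem
(\citep{lieb}, with the duality in \citep[Theorem~2.1]{carlen}). Let
$B_i:\R^T\to\R^{n_i}$ be surjective linear maps, and let $c_i>0$ satisfy
$\sum_ic_in_i=T$. Then every $L$ with finite second moments and finite entropy
satisfies
\[
  h(L)-\sum_ic_ih(B_iL)\le\frac12\sup_{\Sigma\succ0}
  \Bigl\{\log\det\Sigma-\sum_ic_i\log\det(B_i\Sigma B_i^\top)\Bigr\}.
\]
Take the $T$ coordinate maps and the $T$ maps $\Delta_s$, all with $c_i=1/n$. The
dimension condition holds, and \eqref{eq:det} gives \eqref{eq:ent}.

\emph{The corollary.} Apply \eqref{eq:ent} to $(L_1,\dots,L_T)$ and let
$T\to\infty$. Only $n-1$ windows wrap around the cycle, and their entropies are
bounded above uniformly in $T$ because the variance is finite.

For sharpness, take unit-variance Gaussian fractional noise, whose spectral
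density is proportional to $(1-\cos\omega)^{-d}$ with $0<d<\frac12$. Its partial
autocorrelations are $\alpha_j=d/(j-d)$ \citep{hosking}. Thus
\begin{equation}
  \frac{1-\alpha_j}{1+\alpha_j}=1-\frac{2d}j,\qquad
  \rho_1=\log\frac{(1-d)^2}{1-2d},\qquad
  \rho_j=\frac{d^2}{j^2}+O(j^{-3})\quad(j\ge2),
  \label{eq:frac}
\end{equation}
where the error term is uniform in $d$. By \eqref{eq:DL}--\eqref{eq:mi}, twice the
left side in the corollary equals
$\sum_j\min(j,n)\rho_j+\log(\one^\top\Sigma_n^{-1}\one)
=(d^2+1-2d)\log n+O_d(1)$. Let $d\uparrow\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:quarter}(i)}

Let $\Sigma$ be the covariance matrix of $(Y_1,\dots,Y_T)$, and put
$\sigma_t^2=\E\eta_t^2\in[\kappa\vmin^2,\kappa\vmax^2]$. The variable $\eta_t$ is
uncorrelated with $v_t,Y_1,\dots,Y_{t-1}$. So the linear prediction error of $Y_t$
has variance at least $\sigma_t^2$, and
\[
  \log\det\Sigma\ge\sum_t\log\sigma_t^2,\qquad
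  \Sigma_{ss}\le\E Y_s^2=(1+\kappa^{-1})\sigma_s^2 .
\]
Let $s\le T-n+1$. Because the weights sum to one, the vector
$(Y_{s+w}-\hat v_{s+w,w})_{w<n}$ is the image of $\Delta_sY$ under a triangular
matrix with unit diagonal. Hadamard's inequality gives
\begin{align*}
  \log\det(\Delta_s\Sigma\Delta_s^\top)
  &\le\sum_{w<n}\log\bigl\{\sigma_{s+w}^2+\E(\hat v_{s+w,w}-v_{s+w})^2\bigr\}\\
  &\le\sum_{w<n}\log\sigma_{s+w}^2
   +\frac1{\kappa\vmin^2}\sum_{w<n}\E(\hat v_{s+w,w}-v_{s+w})^2 .
\end{align*}
For the other $n-1$ values of $s$, Hadamard's inequality applied to $\Delta_sY$
gives the bound $\sum_{w<n}\log\sigma_{s+w}^2+Cn$, with indices modulo $T$.
Substitute these bounds in \eqref{eq:det}. Each $\log\sigma_t^2$ occurs $n$ times
in the sum over $s$ and cancels. What remains is
\[
  \tfrac14\log n-1\le\log(1+\kappa^{-1})+\frac{Cn^2}T
  +\frac1{\kappa\vmin^2}\sum_{w<n}R_T(\hat v_w).
\]
Since $T\ge n^2$, the claim follows. \qed

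\subsection{Proof of Proposition~\ref{prop:unit} and Theorem~\ref{thm:quarter}(ii)}

Put $L_t=\log Y_t$, $L'_t=L_t+U$, $S_t=\sgn D_t$ and $h_0=h(\log\xi_1^2)$.
Entropies involving signs use counting measure in those coordinates. The signs are
independent and fair. Given $\F_{t-1}$, the variable $L_t$ is a translate of
$\log\xi_t^2$ and is independent of $S_t$. Hence $(L,S)$ has a bounded density,
and the chain rule gives $h(L\mid S)\ge Th_0$. Also $\E L_t^2\le C$, so $h(L_t)$,
$h(L_t')$ and $h(L_t-L_{t'})$ are at most $C$.

Apply \eqref{eq:ent} conditionally on $S$ and average over $S$. Let
$W_s=\{s,\dots,s+n-1\}$. Dropping conditioning increases entropy, so
\begin{equation}
  \frac1T\sum_{s=1}^Th(\Delta_sL\mid S_{W_s})\ \ge\ nh_0+\tfrac18\log n-C .
  \label{eq:cond}
\end{equation}
Each of the $n-1$ wrapping windows has entropy at most $nh_0+Cn$.

Now let $s\le T-n+1$ and $W=W_s$. Since $\Delta_sL'=\Delta_sL$ and $U$ is
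independent of $(L,S)$,
\begin{equation}
  h(L'_W\mid S_W)=h(\Delta_sL\mid S_W)+h(L_s+U\mid\Delta_sL,S_W)
  \ge h(\Delta_sL\mid S_W)+\log\varepsilon .
  \label{eq:shift}
\end{equation}
For $t=s+w$, use $\mathcal N(0,\tilde v_{t,w})$ as a predictive law for $D_t'$.
Given $\F_{t-1}$ and $U$, the true law is $\mathcal N(0,v_t')$. The
Kullback--Leibler divergence is $\frac12\ell(v_t'/\tilde v_{t,w})$, and it is
unchanged in the coordinates $(L_t',S_t)$. Entropy is at most cross-entropy, so
\[
  h(L_t',S_t\mid D_s',\dots,D_{t-1}')\le h_0+\log2
  +\tfrac12\E\,\ell(v_t'/\tilde v_{t,w}).
\]
Sum over $w$, add $h(L_s',S_s)\le C$, and subtract the entropy $n\log2$ of $S_W$.
With \eqref{eq:shift}, this yields
\[
  h(\Delta_sL\mid S_W)\le nh_0+C+\log(1/\varepsilon)
  +\tfrac12\sum_{w<n}\E\,\ell(v'_{s+w}/\tilde v_{s+w,w}).
\]
Substitution in \eqref{eq:cond}, with $T\ge n^2$, proves the proposition.

For Theorem~\ref{thm:quarter}(ii), take
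$\tilde v_{t,w}=\max\{e^U\hat v_{t,w},\vmin\}$. By equivariance this is a function
of $(D'_{t-w},\dots,D'_{t-1})$. Taylor's formula for the logarithm gives
$\ell(x/y)\le(x-y)^2/(2\vmin^2)$ when $x,y\ge\vmin$. Therefore
\[
  \ell(v_t'/\tilde v_{t,w})\le\frac{e^{2\varepsilon}(\hat v_{t,w}-v_t)^2}{2\vmin^2}.
\]
Apply the proposition with $\varepsilon=1/\log n$, and recall that $\kappa=2$.
\qed

\section{Proof of Theorem~\ref{thm:attain}}
\label{app:attain}

For sub-Gaussian innovations, $\E e^{x(\xi_t^2-1)}\le e^{Cx^2}$ when $|x|$ is
small. Successive conditioning then shows that, on any predictable path and for
deterministic $\beta_j$,
\begin{equation}
  \E\exp\Bigl|\sum_j\beta_j\eta_j\Bigr|\le2\exp\Bigl(C\sum_j\beta_j^2\Bigr)
  \qquad\text{if }\max_j|\beta_j|\le c .
  \label{eq:mgf}
\end{equation}

We obtain the weights from an auxiliary Gaussian sequence. Put $\lambda=\log n$
and $d=\frac12-\lambda^{-1}$. Let $G_t=N_t+\lambda^{-3}F_t$, where $N$ is standard
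Gaussian white noise and $F$ is an independent unit-variance fractional noise with
parameter $d$. Let $\Gamma_k$ be the covariance blocks of $G$ and $\tau^2$ its
innovation variance, so that $1\le\tau^2\le1+\lambda^{-6}$. Its Wold coefficients,
normalised by $\psi_0=1$, satisfy $\sum_{j\ge1}\psi_j^2\le\lambda^{-6}$. For each
$w$, choose $a_1,\dots,a_w$ to minimise $\Var(G_t-\sum_ja_jG_{t-j})$ subject to
$\sum_ja_j=1$. Write the minimum as $\tau^2(1+r_w)$.

\emph{Step 1 (the weights are nonnegative).} The binomial series gives
$(1-\cos\omega)^d=1-P(\omega)$, where $P$ is a convex combination of powers of
$\cos\omega$. For some $b>0$, the spectral density of $G$ with respect to
$d\omega/2\pi$ is
\[
  1+\frac b{1-P}=\sum_{k\ge0}Q^k,\qquad Q=\frac b{1+b-P}\in(0,1].
\]
Expansion in powers of $P$ shows that $Q$ is the characteristic function of a
symmetric law on the integers. Thus $\operatorname{Cov}(G_i,G_j)$ is the expected
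number of visits to $j$ by a random walk from $i$ with this step law. As is
standard for such potential matrices \citep{dms}, the strong Markov property gives
$\Gamma_{w+1}=(I-\Pi)^{-1}$. Here $\Pi$ is the substochastic transition matrix of
the walk observed on $\{0,\dots,w\}$.

Hence $J=\Gamma_{w+1}^{-1}$ has nonpositive off-diagonal entries, and $J\one\ge0$.
Let $\mathbf e_0$ be the first unit vector. By Lagrange multipliers,
$(1,-a_1,\dots,-a_w)$ is a multiple of
\[
  y=J\mathbf e_0-\frac{\one^\top J\mathbf e_0}{\one^\top J\one}\,J\one .
\]
The vector $y$ is nonzero, sums to zero, and has $y_j\le0$ for $j\ge1$. So $y_0>0$
and $a_j=-y_j/y_0\ge0$.

\emph{Step 2 (the sum of the $r_w$).} The number $\tau^2(1+r_w)$ is the error
variance for predicting an increment of $G$ from the preceding $w-1$ increments.
By \eqref{eq:diff},
\[
  \sum_{w<n}\log(1+r_w)=\log\frac{\det\Gamma_n}{\tau^{2n}}
  +\log\bigl(\tau^2\,\one^\top\Gamma_n^{-1}\one\bigr).
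\]
Adding independent white noise cannot increase the mutual information in
\eqref{eq:mi}. So the first term is at most its value for $F$, which by
\eqref{eq:frac} is at most $\lambda/4+\log\lambda+C$. For the second term,
$\Gamma_n$ dominates the covariance block of $\lambda^{-3}F$. Thus \eqref{eq:DL}
and \eqref{eq:frac} give
\[
  \one^\top\Gamma_n^{-1}\one\le\lambda^6\sum_{k=1}^nk^{-2d}\le C\lambda^7 .
\]
It follows that $\sum_{w<n}\log(1+r_w)\le\lambda/4+C\log\lambda$. Uniform weights
show that $r_w\le w^{-1}+4\lambda^{-6}$. Since $r\le(1+r)\log(1+r)$,
\[
  r_w\le(1+4\lambda^{-6})\log(1+r_w)+w^{-1}(w^{-1}+4\lambda^{-6}).
\]
Therefore $\sum_{w<n}r_w\le\lambda/4+C\log\lambda$.

\emph{Step 3 (the path).} Put $\delta=\vmin/\lambda$, and define recursively
\[
  v_t^\circ=\vmin+\delta+\sum_{j=1}^{t-1}\psi_j\eta_{t-j},
\]
with $v_t$ the point of $[\vmin,\vmin+2\delta]$ nearest to $v_t^\circ$. This is a
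predictable path for large $n$. By \eqref{eq:mgf},
$\E\exp(c\lambda^3|v_t^\circ-\vmin-\delta|)\le C$. Hence
$\norm{v_t-v_t^\circ}\le Ce^{-c\lambda^2}\le n^{-2}$ for all $t$.

Write $(1-\sum_ja_jz^j)\sum_{j\ge0}\psi_jz^j=1+\sum_{j\ge1}\gamma_jz^j$, so that
$\sum_j\gamma_j^2=r_w$. We have
\[
  Y_t=\vmin+\delta+\sum_{j=0}^{t-1}\psi_j\eta_{t-j}+(v_t-v_t^\circ).
\]
For $t>w$, the error $v_t-\sum_ja_jY_{t-j}$ is therefore
$\sum_{j=1}^{t-1}\gamma_j\eta_{t-j}$ plus a term of norm at most $2n^{-2}$. The
$\eta_t$ are orthogonal, so
\[
  R(\hat v_w)^{1/2}\le\sqrt{\kappa r_w}\,\vmin(1+2/\lambda)+2n^{-2}.
\]
Square, sum over $w<n$, and use Step~2. \qed

\section{Proofs for a Single Width}
\label{app:single}

Write $e_t=v_t-\hat v_{t,w}$, so that $Y_t-\hat v_{t,w}=e_t+\eta_t$.

\subsection{Proof of Theorem~\ref{thm:square}(i)}

Put $A=\lceil16(1+\kappa)\vmax^2/(\kappa\vmin^2)\rceil$. Take a block of $Aw^2$
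consecutive times after $w$, ending at $t_1$. Run an auxiliary walk from $t_1$
that moves from $t$ to $t-j$ with probability $a_{t,j}$, until it leaves the
block. Let $u_t$ be the probability that it visits the time $t$ of the block. The
walk meets every run of $w$ consecutive times in the block. Hence
$\sum_tu_t\ge Aw$ and $V:=\sum_tu_t^2\ge A$.

Telescoping along the walk shows that $\sum_tu_t(e_t+\eta_t)$ equals $Y_{t_1}$
minus a convex combination of earlier values of $Y$. Therefore
\[
  \vmin\sqrt{\kappa V}\le\Bigl\lVert\sum_tu_t\eta_t\Bigr\rVert
  \le2\vmax\sqrt{1+\kappa}+\sqrt V\Bigl(\sum_t\E e_t^2\Bigr)^{1/2}.
\]
By the choice of $A$, every such block has $\sum_t\E e_t^2\ge\kappa\vmin^2/4$.
Thus $R\ge\kappa\vmin^2/(4Aw^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:square}(ii)}

Put $m=(w+1)/2$ and $b_j=(w+1-j)/(wm)$ for $1\le j\le w$. The $b_j$ sum to one,
and
\begin{equation}
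  M_t:=\sum_{j=1}^wb_jY_{t-j}\qquad\text{satisfies}\qquad
  M_{t+1}-M_t=\frac{e_t+\eta_t}m .
  \label{eq:M}
\end{equation}
So $e_t$ acts as a control that must confine a martingale. We use the logarithmic
derivative of a Dirichlet ground state, a device familiar from stochastic control
\citep{fleming} and from estimation of a bounded mean \citep{bickel}. Let
$k_*=\pi/(\vmin^{-1}-\vmax^{-1})$ and $y_0=(\vmin^{-1}+\vmax^{-1})/2$. For $k>0$,
define
\[
  g_k(x)=k\tan\{k(y_0-1/x)\}\qquad\text{on}\qquad
  I_k=\{x>0:\ |y_0-1/x|<\pi/(2k)\}.
\]
Then $I_{k_*}=(\vmin,\vmax)$ and $x^2g_k'=k^2+g_k^2$. We must show that
$m^2\inf R\to\kappa^2k_*^2$.

Write $\av{Z}=T^{-1}\sum_{t=2w+1}^T\E Z_t$. We omit terms that vanish as
$T\to\infty$ with $w$ fixed. Constants may now depend on $k$.

\emph{Lower bound.} We may assume $R\le\kappa^2k_*^2/m^2$. Fix $k<k_*$. Let $g$ be
smooth and nondecreasing on $\R$, with $g'$ of compact support and $g=g_k$ near
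$[\vmin,\vmax]$. Expand a primitive of $g$ to second order along \eqref{eq:M}, and
telescope. The third absolute moments of $Y_t-\hat v_{t,w}$ are bounded, so
\begin{equation}
  2m\av{g(M)e}+\av{g'(M)(\kappa v^2+e^2)}=O(m^{-1}\sup|g''|).
  \label{eq:taylor}
\end{equation}
Together with $\av{\{me+\kappa g(M)\}^2}\ge0$ and $g'\ge0$, this gives
\[
  m^2\av{e^2}\ge\kappa^2\av{g'(M)v^2-g(M)^2}-o(1).
\]
We next replace $v$ by $M$. The function $H(x)=xg'(x)$ is bounded and Lipschitz,
and $g'(M)v^2\ge g'(M)M^2+2H(M)(v-M)$. By \eqref{eq:M} and the assumed bound on
$R$, we have $\av{(M_t-M_{t-j})^2}=O(1/w)$ for $j\le w$. Shifting time in the
averages gives
\[
  \av{H(M_t)v_t}=\av{H(M_t)Y_t}=\sum_jb_j\av{H(M_{t-j})Y_{t-j}}
  =\av{H(M_t)M_t}+O(w^{-1/2}).
\]
Finally, $M_t$ is a point of $[\vmin,\vmax]$ plus the term $\sum_jb_j\eta_{t-j}$,
whose variance is $O(1/w)$. So the bounded variable $g'(M_t)M_t^2-g(M_t)^2$ equals
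$k^2$ with probability $1-O(1/w)$. We conclude that
$m^2R\ge\kappa^2k^2-o(1)$, uniformly over paths. Let $k\uparrow k_*$.

\emph{Upper bound: the path.} Fix $k>k_*$, so that $I_k=(p,q)$ with
$\vmin<p<q<\vmax$. Put $B=m^{1/10}$. Define $g=B\tanh(g_k/B)$ on $I_k$, and extend
it by $-B$ to the left and $B$ to the right. This function is $C^2$, and
\[
  0\le g'\le CB^2,\qquad |g''|\le CB^3,\qquad x^2g'\le k^2+g^2 ,
\]
where the last inequality follows from $|s|\le|\sinh s|$. Let $\mu=(p+q)/2$ and
$Y_t^\circ=\mu$ for $t\le0$. For $t\ge1$, define
\[
  M_t^\circ=\sum_jb_jY^\circ_{t-j},\qquad
  e_t^\circ=-\frac\kappa mg(M_t^\circ),\qquad
  v_t^\circ=\frac1w\sum_{j=1}^wY_{t-j}^\circ+e_t^\circ .
\]
Let $v_t$ be the point of $[\vmin,\vmax]$ nearest to $v_t^\circ$, and set
$Y_t^\circ=v_t^\circ+\eta_t$. Then \eqref{eq:M} holds for $(M^\circ,e^\circ)$.
Since $Y_t-Y_t^\circ=v_t-v_t^\circ$,
\begin{equation}
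  \norm{e_t-e_t^\circ}\le2\sup_s\norm{v_s-v_s^\circ}\qquad(t>w).
  \label{eq:clip}
\end{equation}

\emph{Upper bound: clipping is negligible.} Let $u_0=1$, $u_j=0$ for $j<0$, and
$u_j=w^{-1}\sum_{i=1}^wu_{j-i}$ for $j\ge1$. Solving the recursions gives
\[
  v_t^\circ-M_t^\circ=e_t^\circ
  +\sum_{j=1}^{t-1}(u_j-m^{-1})(e^\circ_{t-j}+\eta_{t-j}).
\]
Group the indices $j\ge1$ into successive blocks of length $w$. On the first
block, $0<u_j=w^{-1}(1+w^{-1})^{j-1}\le3/w$. Each value in a later block is a
convex combination of the values in the previous block. Using at most two steps of
the recursion, each of the last $\lceil w/2\rceil$ of those values receives weight
at least $1/(3w)$. So the oscillation over a block shrinks by a factor of $5/6$ or
better from block to block. Moreover $\sum_ib_iu_{j-i}=1/m$ for all $j\ge1$, so
$1/m$ lies between the extremes of each block. Hence
$|u_j-m^{-1}|\le Cw^{-1}e^{-cj/w}$ for $j\ge1$. As $|e^\circ_t|\le\kappa B/m$,
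inequality \eqref{eq:mgf} gives, for large $w$,
\begin{equation}
  \sup_t\E\exp\bigl(\sqrt w\,|v_t^\circ-M_t^\circ|\bigr)\le C .
  \label{eq:close}
\end{equation}

Now put $V_t=\exp\{\sqrt B(M_t^\circ-q)\}$ and $\beta=B^{3/2}/m^2$. Then
\[
  \E[V_{t+1}\mid\F_{t-1}]\le
  V_t\exp\bigl[\{-\kappa\sqrt B\,g(M_t^\circ)+CB\}/m^2\bigr].
\]
If $M_t^\circ\ge q$, the exponential factor is at most $1-c\beta$ for large $w$.
Otherwise $V_t\le1$ and the factor is at most $1+C\beta$. Thus
$\E V_{t+1}\le(1-c\beta)\E V_t+C\beta$, and $\sup_t\E V_t\le C$. The same argument
applies at $p$. Since $[p,q]$ lies strictly inside $[\vmin,\vmax]$, these bounds
and \eqref{eq:close} give
$\sup_t\norm{v_t-v_t^\circ}\le Ce^{-c\sqrt B}=o(1/m)$.

\emph{Upper bound: the risk.} Expansion \eqref{eq:taylor} holds for
$(M^\circ,e^\circ)$ and gives
$2\av{g(M^\circ)^2}=\av{g'(M^\circ)v^2}+o(1)$. The function $g'$ vanishes outside
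$I_k$, and $\E|v_t-M_t^\circ|=O(w^{-1/2})$. Therefore
\[
  \av{g'(M^\circ)v^2}\le k^2+\av{g(M^\circ)^2}+O(B^2w^{-1/2}).
\]
It follows that $\av{g(M^\circ)^2}\le k^2+o(1)$. By \eqref{eq:clip},
$m^2R\le\kappa^2k^2+o(1)$. Let $k\downarrow k_*$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

\emph{Lower bound.} Apply Theorem~\ref{thm:quarter}(ii), using $D_{t-1}^2$ at
widths below $w$ and the given estimator at all other widths. Letting $T\to\infty$
gives $Cw+nR\ge c\log n-C$. The choice $n=\lceil e^{C'w}\rceil$, with $C'$ large,
yields $nR\ge1$.

\emph{The code.} Represent a bit by the pair of variances $(\vmin,\vmax)$ or
$(\vmax,\vmin)$, and read it by comparing the two squared revisions. This reading
does not depend on the unit. It defines a binary symmetric channel with error
probability below $\frac12$. Choose $0<\beta<\frac14$ with $3\beta$ below the
capacity of this channel in nats. Put $N=\lfloor w/4\rfloor$ and
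$K=\lceil e^{\beta N}\rceil$. Let $\mathcal Q$ be the set of multiples of $K^{-2}$
in $[-N,N]$, and write $[x]$ for a nearest point of $\mathcal Q$. For large $N$ we
have $|\mathcal Q|\le e^{3\beta N}$. By the channel coding theorem
\citep[Section~5.6]{gallager}, some code of length $N$ for the messages in
$\mathcal Q$ has maximal error probability at most $e^{-cN}$.

\emph{The path.} Divide time into blocks of length $2N$. Let $\Lambda_i$ be the
value of $\log Y_t$ at the last time of block $i$. The variances in block $i$
spell the codeword of a message $q_i$, where $q_1=0$ and
\[
  q_{i+1}=
  \begin{cases}
    [\Lambda_i], & i\equiv1\pmod K\quad\text{(a reset)},\\
    [q_i+\Lambda_i-\Lambda_{i-1}], & \text{otherwise}.
  \end{cases}
\]
This path is predictable. Suppose that $|\Lambda_j|\le N-1$ for all $j$ from the
last reset through $i$. Then each of at most $K$ roundings adds an error of at
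most $K^{-2}$, so $|q_{i+1}-\Lambda_i|\le1/K$. The supposition fails with
probability at most $CKe^{-N/2}$.

\emph{The estimator.} At a time $t>w$ in block $i+1$, the window contains block
$i$ and the last time of block $i-1$. Decode $\hat q_i$ from block $i$, and form
$\hat q=[\hat q_i+\Lambda_i-\Lambda_{i-1}]$. This value does not depend on the
unit. Let $\nu_t(\hat q)$ be the variance that the codeword of $\hat q$ prescribes
at time $t$. Output
\[
  \nu_t(\hat q)\,e^{\Lambda_i-\hat q},
\]
clipped to the interval between the smallest and largest squared revisions in the
window. The result is equivariant and is a convex combination of those squared
revisions.

\emph{The risk.} The clipping interval contains $[\vmin,\vmax]$ with probability
at least $1-e^{-cw}$. Suppose that $i$ is not a reset. Outside an event of
probability $e^{-cw}$, decoding is correct, $\nu_t(\hat q)=v_t$, and the error is
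at most $C/K$. At every time the error has fourth moment at most $Cw$. By the
Cauchy--Schwarz inequality, the exceptional event contributes at most
$C\sqrt w\,e^{-cw}$ to the risk. Resets account for a fraction $1/K$ of the blocks
and contribute at most $C\sqrt w/K$. Hence $R\le e^{-cw}$ for large $w$. \qed

\end{document}
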